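# A Short Proof of the Regret Bound for Dimension-Free Exponentiated Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

I give an elementary proof of the regret bound for Orabona's Dimension-Free Exponentiated Gradient algorithm. It consists of one inequality for the exponential of a norm, obtained by expanding a square, and one telescoping sum. It needs no Hessians, no case distinction, and no reduction to one dimension. The resulting bound has the original competitor-dependent term, a smaller numerical constant, and a wider range of parameters. I also show that the published statement omits an initial term, which makes it false in a corner case, and I prove it exactly as printed for every choice of parameters for which it is true.

## 1 Introduction

In unconstrained online learning, the learner is compared with a vector $u$ whose norm it does not know. Gradient descent has regret $\mathcal O(\|u\|\sqrt T)$ after $T$ rounds if its step size is tuned to that norm. The Dimension-Free Exponentiated Gradient (DFEG) algorithm of Orabona [8] dispenses with this tuning in any Hilbert space, at the cost of a logarithmic factor.

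The analysis in [8] treats DFEG as mirror descent and bounds the Hessian of a potential of the form $e^{\|\theta\|/\alpha}$. This Hessian blows up at the origin, so the rounds are divided into two classes, each with its own calculation. The complete argument uses five lemmas and three numerically verified conditions on the parameter $a$ of the algorithm.

In this paper, I replace that argument with a single inequality that holds everywhere, including at the origin. The algorithm is unchanged, and the proof uses no result from [8] or from any other paper.

### 1.1 Related works

To my knowledge, the only previous proof of this theorem is the original one, and I keep three of its ideas. The second-order term is paid for by the decrease of the potential over time. The exponential is bounded by a quadratic, as in [8, Lemma 4]. The remaining errors form a convergent sum. The general scheme of turning a lower bound on the reward into a regret bound comes from Streeter and McMahan [11] and McMahan and Orabona [7].

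Cutkosky and Boahen [1] and Kempka, Kotłowski and Warmuth [6] study closely related algorithms. These correspond to the potential $e^r-r-1$, which vanishes at the origin and is smooth there. The first paper reduces to one dimension through Lagrange multipliers, and the second works coordinate by coordinate. I too use a potential that vanishes at the origin, but I keep the linear term, because removing it would change the algorithm. Lemma 1 below can also be read as a non-smooth counterpart of Pinelis's second-order estimate for $\cosh\|\cdot\|$ [10].

Later approaches to the same learning problem include coin betting [9], black-box reductions [2], Burkholder functions [3], centered mirror descent [5], and conic lifting [4]. They can achieve a better logarithmic factor than DFEG. However, they analyze different algorithms, so their guarantees do not give the theorem considered here.

## 2 Problem setting and definitions

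Let $\mathbb X\ne\{0\}$ be a real Hilbert space. I write $\hat v=v/\|v\|$ for $v\neq0$, and $\hat 0=0$.

In round $t$, the learner sees the norm of an input $x_t\in\mathbb X$, picks $w_t\in\mathbb X$, and pays $\ell_t(\langle w_t,x_t\rangle)$. Each loss $\ell_t:\mathbb R\to\mathbb R$ is convex and $L$-Lipschitz, so its subgradients lie in $[-L,L]$. No bound on the inputs is assumed. The regret against $u\in\mathbb X$ is

$$
R_T(u)=\sum_{t=1}^T\ell_t(\langle w_t,x_t\rangle)-\sum_{t=1}^T\ell_t(\langle u,x_t\rangle).
$$

## 3 The regret of Dimension-Free Exponentiated Gradient

In this notation, the algorithm of [8] reads as follows.

> **Algorithm 1** (DFEG). Fix $a,L,\delta>0$, and start from $\theta_1=0$ and $H_0=\delta$. In round $t=1,2,\dots$:
>
> 1. Set $H_t=H_{t-1}+L^2\max(\|x_t\|,\|x_t\|^2)$.
> 2. Play $w_t=H_t^{-3/2}\exp\Big(\dfrac{\|\theta_t\|}{a\sqrt{H_t}}\Big)\,\hat\theta_t$.
> 3. Take $g_t\in\partial\ell_t(\langle w_t,x_t\rangle)$, and set $z_t=-g_tx_t$ and $\theta_{t+1}=\theta_t+z_t$.

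The competitor enters the bound through the same quantity as in [8],

$$
f_T(u)=a\|u\|\sqrt{H_T}\left(\ln\big(H_T^{3/2}\|u\|\big)-1\right),\qquad f_T(0)=0 .
$$

The main result, proved in Section 4, is the following.

**Theorem 1.** *Let $a\ge 7/8$ and $L,\delta>0$. For all inputs, all convex $L$-Lipschitz losses, and all $u\in\mathbb X$, Algorithm 1 satisfies*

$$
R_T(u)\le f_T(u)+\frac a{H_T}+\frac6L\left(\frac1{\sqrt\delta}-\frac1{\sqrt{H_T}}\right). \tag{1}
$$

For comparison, Theorem 1 of [8] asserts, for $0.882\le a\le1.109$ and all $L,\delta>0$, that

$$
R_T(u)\le f_T(u)+K,\qquad\text{where } K=\frac{4e^{1+1/a}}{L\sqrt\delta}. \tag{2}
$$

This statement needs a small correction. Take $\mathbb X=\mathbb R$, $T=a=\delta=u=1$, $L=100$, $x_1=10^{-5}$ and $\ell_1(s)=-100s$. The regret is $10^{-3}$, whereas $H_1=1.1$ and the right side of (2) is about $-0.60$.

The cause is the initial potential, which is set to $0$ in Lemma 1 of [8] but is used as $a/\delta$ in equation (3) of that paper. Restoring it adds $a/\delta$ to the right side of (2). Theorem 1 implies this repaired bound, since $H_T\ge\delta$ and $6<4e^{1+1/a}$. It also gives (2) itself for all parameters for which (2) is true.

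**Theorem 2.** *Let $0.882\le a\le1.109$ and $L,\delta>0$. Inequality (2) holds for all inputs, losses and competitors if and only if $a/\delta\le K$. Moreover, for any $L$ and $\delta$, it holds whenever $\sum_{t=1}^T\|x_t\|\ge10^{-3}$.*

The condition $a/\delta\le K$ is met whenever $L\le24\sqrt\delta$. In particular, it covers the setting $L=\delta=1$ of the experiments in [8].

## 4 Analysis

I first prove the inequality on which everything rests, and then apply it once per round.

### 4.1 An inequality for the exponential of the norm

The lemma says that $e^{\|\cdot\|}$ has the second-order upper bound one expects of an exponential, up to an error that is *not* multiplied by $e^{\|v\|}$. This error accounts for the corner at the origin.

**Lemma 1.** *Let $c=(7/8)^2$. For all $v,y\in\mathbb X$ with $\|y\|\le8/7$,*

$$
e^{\|v+y\|}\le e^{\|v\|}\left(1+\langle\hat v,y\rangle+c\|y\|^2\right)+2\|y\| .
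$$

*Proof.* Put $r=\|v\|$ and $b=\|y\|$. Let $d=\|v+y\|-r$ be the change of the norm, and let $p=\langle\hat v,y\rangle$. Since $r+p=\langle\hat v,v+y\rangle$, the Cauchy–Schwarz and triangle inequalities give

$$
-b\le p\le d\le b .
$$

Expanding $\|v+y\|^2$ gives $(r+d)^2=r^2+2rp+b^2$, that is, $r(d-p)=\frac12(b^2-d^2)$. Now $e^r\le1+re^r$, because $1-r\le e^{-r}$. As $c\ge\frac12$, it follows that

$$
e^r(d-p)\le(d-p)+\tfrac12e^r(b^2-d^2)\le2b+c\,e^r(b^2-d^2). \tag{3}
$$

Next, $|d|\le8/7$ implies $d^k\le c\,d^2(8/7)^k$ for every $k\ge2$. Since $\sum_{k\ge2}(8/7)^k/k!=e^{8/7}-15/7=0.992\ldots<1$, the exponential series gives

$$
e^r(e^d-1-d)\le c\,e^rd^2. \tag{4}
$$

Adding (3) and (4) yields $e^{r+d}-e^r(1+p)\le c\,e^rb^2+2b$. $\square$

### 4.2 Proof of the main result

*Proof of Theorem 1.* Since $\|z_t\|\le L\|x_t\|$, the definition of $H_t$ gives

$$
\|z_t\|^2\le H_t-H_{t-1}\qquad\text{and}\qquad L\|z_t\|\le H_t-H_{t-1}. \tag{5}
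$$

For $t\ge0$, define the potential

$$
\Phi_t=\frac a{H_t}\left(\exp\Big(\frac{\|\theta_{t+1}\|}{a\sqrt{H_t}}\Big)-1\right),\qquad\text{so that }\Phi_0=0 .
$$

Fix $t\geq1$, and put $v=\theta_t/(a\sqrt{H_t})$ and $y=z_t/(a\sqrt{H_t})$. By (5), we have $\|y\|\le1/a\le8/7$, and hence $c\|y\|^2\le\|y\|$. Lemma 1 therefore gives

$$
e^{\|v+y\|}-1\le\big(1+c\|y\|^2\big)\big(e^{\|v\|}-1\big)+e^{\|v\|}\langle\hat v,y\rangle+3\|y\| . \tag{6}
$$

From $c\le a^2$, (5), and $H_{t-1}\le H_t$, we also have

$$
1+c\|y\|^2\le1+\frac{\|z_t\|^2}{H_t}\le\frac{H_t}{H_{t-1}}
\qquad\text{and}\qquad
\|v\|\le\frac{\|\theta_t\|}{a\sqrt{H_{t-1}}}.
$$

So, multiplying (6) by $a/H_t$, we obtain term by term

$$
\Phi_t\le\Phi_{t-1}+\langle w_t,z_t\rangle+\frac{3\|z_t\|}{H_t^{3/2}} .
$$

By (5), the last term is at most $\frac3L\int_{H_{t-1}}^{H_t}h^{-3/2}\,dh$. Summing over $t$,

$$
\Phi_T-\sum_{t=1}^T\langle w_t,z_t\rangle\le\frac6L\left(\frac1{\sqrt\delta}-\frac1{\sqrt{H_T}}\right). \tag{7}
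$$

It remains to bring in the competitor. The exponential lies above its tangent at $\ln\xi$, so $\xi s\le\xi(\ln\xi-1)+e^s$. This also holds for $\xi=0$, with $0\ln0=0$. Take $\xi=H_T^{3/2}\|u\|$ and $s=\|\theta_{T+1}\|/(a\sqrt{H_T})$, and multiply by $a/H_T$. Since $\theta_{T+1}=\sum_t z_t$, we get

$$
\sum_{t=1}^T\langle u,z_t\rangle\le\|u\|\,\|\theta_{T+1}\|\le f_T(u)+\frac a{H_T}+\Phi_T . \tag{8}
$$

Convexity of the losses gives $R_T(u)\le\sum_t\langle u-w_t,z_t\rangle$, so (7) and (8) together prove (1). $\square$

### 4.3 Recovering the published form

*Proof of Theorem 2.* In this range of $a$ we have $K>26/(L\sqrt\delta)$. With $q=\sqrt{\delta/H_T}\in(0,1]$, inequality (1) reads

$$
R_T(u)-f_T(u)\le q^2\,\frac a\delta+(1-q)\,\frac6{L\sqrt\delta}.
$$

If $a/\delta\le K$, the right side is at most $(q^2+1-q)K\le K$, which is (2).

If $a/\delta>K$, take all inputs equal to zero and $\|u\|=\delta^{-3/2}$. Then $R_T(u)=0$ and $f_T(u)=-a/\delta$, so (2) fails.

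Finally, if $\sum_t\|x_t\|\ge10^{-3}$, then $H_T\ge\delta+L^2/1000\ge L\sqrt\delta/16$ by the AM–GM inequality. Hence (1) gives $R_T(u)-f_T(u)\le(16a+6)/(L\sqrt\delta)\le K$. $\square$

## 5 Discussion

I have derived the regret bound of DFEG from one lemma, whose only numerical input is $e^{8/7}<22/7$. The simplification comes from (3). The amount $d-p$ by which the norm exceeds its linearization satisfies both $d-p\le2b$ and $r(d-p)=\frac12(b^2-d^2)$. The first fact is useful near the origin and the second far from it, matching the two cases of [8]. The inequality $e^r\le1+re^r$ uses both at once. The term $-d^2$ then cancels the quadratic term in (4), which is why the whole original range of $a$ is covered.

The proof also shows that the restriction $a\le1.109$ is unnecessary, and that the constant $4e^{1+1/a}$ can be replaced by $6$ once the missing term is included. The logarithmic factor in $f_T$ is unchanged, so the gap to the lower bound of [8] remains.
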